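# Pseudo-marginal smoothing in one pass: exact draws and the optimal error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online smoothing of bounded additive functionals when the transition densities can only be estimated, and each density is accessible during one time step and never again. We assume that the model is strongly mixing, that its reference measures can be sampled, and that the estimators are nonnegative with a known upper bound. Backward-sampling smoothers with $N$ particles can then have a bias of order $n/N$ at time $n$. We construct an online algorithm that makes at most $N$ estimator calls per step, uses $O(N)$ memory, and has mean squared error $O(n/N+n^2\varepsilon^2+n^2e^{-cN})$, where $\varepsilon$ bounds the bias of the estimators. It does not need to know the mixing constant. Apart from the constants, including $c$, no algorithm does better in the worst case. For unbiased estimators, a budget of order $\log n$ per step is therefore necessary and sufficient for the error $O(n/N)$. The main tool is an online algorithm that, given the mixing constant and unbiased estimators, evaluates the functional at an exact draw from the joint smoothing distribution at every time. Its work and memory per step have exponential tails, uniformly in time. We show that exactness is impossible with lighter tails, or without a known mixing constant.

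## 1. Introduction

Consider measurable spaces $(\mathsf X_n)_{n\ge0}$ carrying probability measures $\mu_n$, and measurable functions $\ell_n:\mathsf X_n\times\mathsf X_{n+1}\to[0,\infty)$. They define the path measures
$$
\phi_{0:n}(dx_{0:n})\propto\mu_0(dx_0)\prod_{k=0}^{n-1}\ell_k(x_k,x_{k+1})\,\mu_{k+1}(dx_{k+1}).\tag{1.1}
$$
In a state-space model, $\ell_k$ combines the transition density with the likelihood of an observation, and $\phi_{0:n}$ is the joint smoothing distribution. *Online additive smoothing* is the task of approximating $\phi_{0:n}h_n$ as $n$ grows, where
$$
h_n(x_{0:n})=\sum_{k=0}^{n-1}\tilde h_k(x_k,x_{k+1}).\tag{1.2}
$$
Score functions and the statistics of the EM algorithm are expectations of this kind.

The PaRIS of Olsson and Westerborn [21] performs this task with $N$ particles, linear cost and constant memory. Building on random-weight filters [10], Gloaguen, Le Corff and Olsson [13] extended it to densities that can only be estimated, as happens for diffusions. Under strong mixing they proved that the asymptotic variance is $O(n)$, and that a bias $\varepsilon$ in the estimators moves the limit by $O(n\varepsilon)$.

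These guarantees describe the limit $N\to\infty$, whereas an online user fixes $N$ and lets $n$ grow. For tractable densities, the non-asymptotic bounds on the mean squared error of backward particle smoothers have the order $n/N+n^2/N^2$ [6, 7, 9]. The second term is a true squared bias (see Section 5). To keep the error at the level $n/N$, the cost of each step must then grow in proportion to the length of the record.

With the whole record at hand, this bias can be reduced [4] or removed [14, 16] by repeated sweeps of a conditional particle filter. Ensemble rejection sampling [8] gives exact draws from (1.1) at cost $O(n^3)$ and accepts bounded unbiased density estimates. For finite spin systems with known weights and spatial mixing there are exact samplers with linear cost [1, 11]. All these methods return to earlier densities as often as they need. Randomising the number of particles gives unbiased filter estimates [15], but not draws from the filter.

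We ask what can be achieved under the rules that the PaRIS obeys: each density is queried during a single step, and the cost of a step does not grow with time. Assume strong mixing, bounded nonnegative estimators, and reference measures that can be sampled. Our results are the following.

- **Exactness.** If the mixing constant is known, an online algorithm can output $h_n(X)$ at every time $n$, where $X$ has exactly the law (1.1) with each $\ell_k$ replaced by the mean of its estimator. Work and memory per step have exponential tails, uniformly in $n$ (Theorems 4.1 and 4.2).
- **The optimal error.** With at most $N$ calls per step, and without knowledge of the mixing constant, the mean squared error can be made $O(n/N+n^2\varepsilon^2+n^2e^{-cN})$ (Theorem 4.4). All three terms are necessary in the worst case, up to the constants and the value of $c$, even offline (Theorem 4.5). For unbiased estimators, the budget needed for the error $O(n/N)$ falls from order $n$ to order $\log n$, and no further.
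- **Limits of exactness.** The worst-case cost of an exact algorithm cannot have tails lighter than exponential, and no online algorithm is exact for all strongly mixing models (Theorem 4.7).

The main difficulty is that an exact sampler decides what to query in response to weights that may lie in the future. An online algorithm must make its queries before seeing those weights. We therefore build a sampler whose possible queries lie in a random graph that is independent of the model and has, on average, a bounded number of edges per time step.

Several ingredients are known. We use Neal's embedded hidden Markov model update [20], and a subcritical recursion that asks for distant information only with small probability, as in [1, 5]. Lemma 3.1 is a sequential estimator of the type in [12], and plays the role of a fast Bernoulli factory [19]. The adaptation step is a variant of Lepski's method [17], and one lower bound uses moment matching as in [18].

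Section 2 states the assumptions, Section 3 constructs the exact smoother, and Section 4 gives the results. Section 5 compares them with the PaRIS on an example. The proofs are in Appendices A–E.

## 2. Preliminaries

We write $[\![a,b]\!]=\{a,\dots,b\}$, $\mu f=\int f\,d\mu$ and $\operatorname{osc}f=\sup f-\inf f$. Throughout, $\|\tilde h_k\|_\infty\le1$.

### 2.1. Model and aim

**(H1)** Each $\mu_n$ can be sampled. For every pair $(x,x')$ we can *call* an estimator of $\ell_n(x,x')$. Each call returns an independent random variable with values in $[0,1]$ and mean $\ell_n^\varepsilon(x,x')$.

Any known upper bound reduces to $1$ by rescaling, which leaves (1.1) unchanged.

**(H2)** There is $\sigma\in(0,1/2]$ such that all $\ell_n$ and $\ell_n^\varepsilon$ take values in $[\sigma,1]$.

**(H3)** For all $n$ and $x$, $\int|\ell_n^\varepsilon(x,x')-\ell_n(x,x')|\,\mu_{n+1}(dx')\le\varepsilon$.

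These correspond to the bound used for rejection sampling, the strong mixing condition and the bias condition of [13]. Let $\mathcal M(\sigma,\varepsilon)$ be the class of models, estimators and functionals that satisfy them. As in [13], the *skew* measure $\phi^\varepsilon_{0:n}$ is (1.1) with $\ell_k^\varepsilon$ in place of $\ell_k$. Its backward functions are
$$
\beta_{n,n}=1,\qquad \beta_{k,n}(x)=\int\ell_k^\varepsilon(x,x')\beta_{k+1,n}(x')\,\mu_{k+1}(dx').
$$

An **online algorithm** knows the spaces and the measures $\mu_n$, and proceeds in steps $n=0,1,\dots$. In step $n\ge1$ it may call the estimator of $\ell_{n-1}$ and evaluate $\tilde h_{n-1}$ at pairs of its choice, an almost surely finite number of times. It then outputs a number $H_n$. It has no other access to the densities or to the functional.

Each call, evaluation of $\tilde h_k$, draw from $\mu_k$ or from the uniform law, and arithmetic operation costs one unit. A state or a real number occupies one memory cell.

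**Example 1 (diffusions on a torus).** Let the latent process be a uniformly elliptic diffusion on $\mathbb R^d/\mathbb Z^d$ with $C^1$ coefficients. Suppose that it is observed at equally spaced times through tractable likelihoods lying between two known positive constants.

For the lifted diffusion and a short time, Blanchet, Jin and Liu [3, eq. (10)] construct, from known bounds on the coefficients, a Bernoulli variable with mean $p(u,v)/E(v-u)$. Here $p$ is the transition density and $E$ is a known multiple of a Gaussian density. Draw $z\in\mathbb Z^d$ with probability $\pi_z\propto2^{-|z|_1}$, and multiply the variable for $(u,v+z)$ by $E(v+z-u)/\pi_z$. This gives a bounded, nonnegative, unbiased estimator of the density on the torus. Products along uniform intermediate points cover a whole observation interval.

The density is continuous and positive, so after rescaling (H1)–(H3) hold with $\varepsilon=0$ and some $\sigma$. For gradient drifts and unit diffusion coefficient, the Poisson estimators of [2] can be used instead.

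### 2.2. Consequences of strong mixing

**Lemma 2.1.** *Let $(\ell_k)$ and $(\ell_k')$ take values in $[\sigma,1]$, with path measures $\phi_{0:n}$ and $\phi'_{0:n}$. Put $\varepsilon_k=\sup_x\int|\ell_k-\ell_k'|(x,x')\,\mu_{k+1}(dx')$. Then*

*(i) $|\phi_{0:n}h_n-\phi_{0:n}'h_n|\le6\sigma^{-1}\sum_{k<n}\min(1,\varepsilon_k/\sigma^2)$;*

*(ii) $\phi_{0:n}\exp\{u(h_n-\phi_{0:n}h_n)\}\le\exp\{2u^2(n+1)/\sigma^2\}$ for all real $u$.*

Part (i) is a form of the $O(n\varepsilon)$ bound of [13], and (ii) is standard. Short proofs are included in Appendix A.

## 3. An exact pseudo-marginal online smoother

In this section $\sigma$ is known. Set
$$
s=\sigma/8,\qquad g=\lceil s^{-2}\log(8/s^2)\rceil,\qquad A=24g/s^2 .
$$
Let $m$ be the least positive integer with $16A(m+1)(1-s)^m\le s$, and put
$$
\delta=\frac1{8A(m+1)},\qquad M=\Big\lceil\frac{2m}{\delta s^2}\Big\rceil .
$$
These numbers depend only on $\sigma$, and they satisfy
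$$
\frac m{Ms^2}+\frac{(1-s)^m}s\le\delta.\tag{3.1}
$$

### 3.1. Weights bounded away from zero

We first turn the lower bound on the mean of the estimator into a lower bound on its values. Fix $k$ and $(x,x')$. Let $Y_1,Y_2,\dots$ be averages of successive batches of $\lceil16/\sigma\rceil$ calls. Call $Y_i$ *good* if $Y_i\ge\sigma/2$, and *bad* otherwise. Stop at the first time $T$ at which the good batches outnumber the bad ones by two, and return
$$
W=\frac1{2(T-1)}\Big(\sum_{i\le T,\ Y_i\text{ good}}Y_i+3\sum_{i\le T,\ Y_i\text{ bad}}Y_i\Big).\tag{3.2}
$$

**Lemma 3.1.** *Under (H1)–(H2), $\mathbb EW=\ell_k^\varepsilon(x,x')$, $s\le W\le1$, and $\mathbb P(T>t)\le\sqrt3(\sqrt3/2)^t$ for all integers $t\ge0$.*

### 3.2. The query graph

Under $\phi^\varepsilon_{0:n}$, the law of $X_t$ given $X_{t-1}=x$ is proportional to $\ell^\varepsilon_{t-1}(x,x')\beta_{t,n}(x')\mu_t(dx')$. We sample it by rejection. A *ladder* holds all the proposals that could be needed. A *probe* attached to a proposal $x'$ supplies an unbiased estimate of a constant multiple of $\beta_{t,n}(x')$.

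Both are random graphs. Their vertices, called *particles*, carry a time, and their edges join consecutive times. They are defined together, with all random choices independent.

**A ladder on $[\![a,b]\!]$**, where $b\le\infty$, starts from a single root, and we put $K_{a-1}=1$. Its layer $t\in[\![a,b]\!]$ is built as follows.

1. For each $i\le K_{t-1}$, draw uniform variables $U_t(i,1),U_t(i,2),\dots$ on $[0,1]$ until one is at most $s^2$. Let $G_t(i)$ be the number drawn.
2. Create $K_t=\max_iG_t(i)$ particles of time $t$. Join vertex $i$ of the preceding layer to particle $j$ whenever $j\le G_t(i)$.
3. Attach a probe to each of the $K_t$ particles.

**A probe** attached to a particle $\xi$ of time $k$ is built as follows.

1. Create a *grid* of $M$ particles at each time in $[\![k+1,k+m]\!]$, with all edges between consecutive times. Join $\xi$ to the grid particles of time $k+1$. Draw a uniform variable $V$.
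2. With probability $\delta$, declare the probe *extended* and add a new ladder on $[\![k+1,k+m+1]\!]$. Join every particle in the layers of this ladder to all grid particles of adjacent times. Join those of time $k+1$ to $\xi$ as well.

The **query graph** is one ladder on $[\![0,\infty)\!)$, called the *main ladder*, with everything attached to it. Its law depends only on $\sigma$.

Each particle of time $t$ receives an independent *state* drawn from $\mu_t$. Given the states, each edge receives an independent *weight* (3.2), computed at the states of its ends. Edges leaving a root have weight $1$.

### 3.3. Evaluation at a given horizon

Fix a horizon $n$ and ignore all particles of later times. We define the *value* of each probe and the *selected path* of each ladder by backward recursion in time. All values lie in $[s,1]$. A probe attached to a particle of time $n$ has value $1$.

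**Ladders.** Let $W_t(i,j)$ be the weights of the edges into layer $t$, and $B_t(j)$ the values of its probes. Starting from $I_{a-1}=1$, set
$$
I_t=\min\{j:\ U_t(I_{t-1},j)\le W_t(I_{t-1},j)\,B_t(j)\},\qquad a\le t\le b\wedge n.\tag{3.3}
$$
Since $W_tB_t\ge s^2$, we have $I_t\le G_t(I_{t-1})$. Thus (3.3) uses only edges that exist, whatever the model.

**Probes.** Consider a probe attached to a particle $\xi$ of time $k<n$. In a layered weighted graph, the *path law* gives each path from the first layer to the last a probability proportional to the product of its weights. Let $P^\circ$ be the law of the first vertex under the path law of the grid.

If the probe is extended, add the selected path of its ladder to the grid, together with the edges between the two. The enlarged graph has $M+1$ vertices at each time in $[\![k+1,(k+m)\wedge n]\!]$. If $n>k+m$, it also has a single vertex of time $k+m+1$. Let $P$ be the law of the first vertex under its path law.

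**Lemma 3.2.** *For all weights in $[s,1]$, $P\ge(1-\delta)P^\circ$.*

By inversion of $V$, draw a vertex of time $k+1$ from
$$
\begin{cases}P^\circ&\text{if the probe is not extended},\\ \delta^{-1}\{P-(1-\delta)P^\circ\}&\text{if it is extended}.\end{cases}\tag{3.4}
$$
The value of the probe is the weight of the edge from $\xi$ to this vertex.

The laws $P^\circ$ and $P$ are computed by the usual backward recursion. An evaluation therefore takes time linear in the size of the graph evaluated.

### 3.4. Full update

Let $X^{(n)}=X^{(n)}_{0:n}$ be the states along the selected path of the main ladder at horizon $n$. Let $\tau_n\le n$ be the first layer of the main ladder whose probes contain, at any depth of nesting, a particle of time greater than $n$. Put $\tau_{-1}=0$.

The probes of the layers before $\tau_n$ have the same values at all horizons $n'\ge n$. The selections in those layers are therefore final.

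**Algorithm 1 (step $n$).**

1. Generate the graph of layer $n$ of the main ladder, including its probes.
2. In the stored part of the query graph, draw the states of all particles of time $n$. Compute the weights of all edges from time $n-1$ to time $n$. If $n\ge1$, evaluate $\tilde h_{n-1}$ on the main-ladder edges into layer $n$.
3. Evaluate the layers $\tau_{n-1},\dots,n$ at horizon $n$, and output $H_n=h_n(X^{(n)})$.
4. Discard the layers before $\tau_n$ and their probes. Keep only the last index selected in them and the sum of the additive terms along their selected path.

This is an online algorithm in the sense of Section 2.1.

## 4. Theoretical results

### 4.1. Exactness and long-term stability

**Theorem 4.1.** *Assume (H1)–(H2), with $\sigma$ known. For every $n$, the path $X^{(n)}$ of Algorithm 1 has law $\phi^\varepsilon_{0:n}$. In particular, it has law $\phi_{0:n}$ if the estimators are unbiased.*

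Let $\Gamma_n$ be the cost of step $n$ plus the number of memory cells used in it.

**Theorem 4.2.** *Under the same assumptions, there are $c,C>0$, depending only on $\sigma$, such that $\mathbb P(\Gamma_n>t)\le Ce^{-ct}$ for all $n$ and $t\ge0$.*

Together with Lemma 2.1, these theorems give the following.

**Corollary 4.3.** *Assume (H1)–(H3), with $\sigma$ known. The average $\bar H_n$ of $R$ independent copies of Algorithm 1 has expected cost and memory $O(R)$ per step, and for all $n,R\ge1$,*
$$
\mathbb E(\bar H_n-\phi_{0:n}h_n)^2\le\frac{4(n+1)}{\sigma^2R}+\frac{36\,n^2\varepsilon^2}{\sigma^6}.
$$

The variance of $\bar H_n$ is exactly $\operatorname{Var}_{\phi^\varepsilon_{0:n}}(h_n)/R$. In the central limit theorem of [13], the noise of the estimators adds a term to the variance. Here it affects only the cost.

### 4.2. Smoothing with a fixed budget

The next result needs neither a random cost nor the value of $\sigma$.

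**Theorem 4.4.** *For every $N\ge1$ there is an online algorithm, not depending on $\sigma$ or $\varepsilon$, with the following properties. Each step makes at most $N$ calls and uses $O(N)$ operations and memory cells, with absolute constants. On $\mathcal M(\sigma,\varepsilon)$, for all $n\ge1$,*
$$
\mathbb E(H_n-\phi_{0:n}h_n)^2\le C\Big(\frac nN+n^2\varepsilon^2+n^2e^{-cN}\Big),
$$
*where $c,C>0$ depend only on $\sigma$.*

### 4.3. Lower bounds

**Theorem 4.5.** *Let $\sigma\le1/2$, $\varepsilon\le1/4$ and $n,N\ge1$. Every algorithm, online or not, that makes at most $N$ calls for each density satisfies*
$$
\sup_{\mathcal M(\sigma,\varepsilon)}\mathbb E(H_n-\phi_{0:n}h_n)^2\ge2^{-15}\Big(\frac nN+n^2\varepsilon^2+n^22^{-10N}\Big).
$$
*If only the expected total number of calls is bounded, by $nN$, the same bound holds without the last term.*

So Corollary 4.3 has the optimal order for an average budget. For a fixed budget, Theorem 4.4 is optimal up to the values of $c$ and $C$. Comparing the two theorems gives the budget required by a long record.

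**Corollary 4.6.** *Let $\mathcal R(n,N)$ be the smallest worst-case mean squared error on $\mathcal M(\sigma,0)$ among online algorithms with at most $N$ calls per step. There are $c,C>0$, depending only on $\sigma$, such that*
$$
\mathcal R(n,N)\le Cn/N\quad\text{if }N\ge C\log n,\qquad\qquad\mathcal R(n,N)\ge c\,n^{3/2}\quad\text{if }N\le c\log n .
$$

Call an online algorithm *exact* on a class if, for every member and every $n$, $H_n$ has the law of $h_n$ under $\phi_{0:n}$.

**Theorem 4.7.** *Let $\sigma\le1/2$.*

*(i) If an online algorithm is exact on $\mathcal M(\sigma,0)$, then for every $N$ there is a member on which step 1 makes more than $N$ calls with probability at least $2^{-5N-6}$.*

*(ii) There are finite state spaces on which every such algorithm makes on average at least $\lfloor1/\sigma\rfloor/14$ calls in step 1, even when $\ell_0\equiv1$ and its estimator is noiseless.*

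*(iii) No online algorithm is exact on $\bigcup_{\sigma}\mathcal M(\sigma,0)$.*

Parts (ii) and (iii) are a consequence of the single pass. Offline, plain rejection sampling is exact with no lower bound on the densities.

**Remark 4.8 (scope).** The results determine the dependence on $n$, $N$ and $\varepsilon$, but not on $\sigma$. Our constants are large: $M$ has order $\sigma^{-8}$, up to logarithms. We do not claim that Algorithm 1 competes with the PaRIS at moderate horizons. Models without strong mixing are not covered. Neither are unbounded estimators, which in general include the Durham–Gallant estimator considered in [13].

## 5. An example

Let $\mathsf X_k=\{0,1\}$ with $\mu_k$ uniform. For parameters $u_k\in[0,1]$, set
$$
\ell_k(x,0)=1,\qquad\ell_k(x,1)=\frac{1+u_k}2,\qquad\tilde h_k(x,x')=x'.\tag{5.1}
$$
A call at $(x,0)$ returns $1$. A call at $(x,1)$ returns $(1+Z)/2$, where $Z$ is Bernoulli with mean $u_k$. This model belongs to $\mathcal M(1/2,0)$, and
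$$
\phi_{0:n}h_n=\sum_{k<n}f(u_k),\qquad f(u)=\frac{1+u}{3+u}.\tag{5.2}
$$

Take $u_k=0$ for all $k$. Run the pseudo-marginal PaRIS with $N$ particles, uniform proposals, no adjustment weights, and any number of exact backward draws. Let $\bar Y_k$ be the fraction of particles in state $1$ at time $k$.

Since $\ell_k$ does not depend on its first argument, backward indices are drawn in proportion to the filter weights. By induction, the conditional mean of the estimate given the particles is $\sum_{k=1}^nF(\bar Y_k)$, where $F(y)=y/(2-y)$. Now $F(1/2)=f(0)$, $F''\ge1/2$ and $\operatorname{Var}\bar Y_k=1/(4N)$. Hence the bias is at least $n/(16N)$.

On this model, that algorithm has error $O(n/N)$ only if $N$ is at least of order $n$. The algorithm of Theorem 4.4 needs only order $\log n$.

## Appendix A. Proofs of Lemmas 2.1, 3.1 and 3.2

*Proof of Lemma 2.1.* In this proof, $\beta_k$ denotes the backward function of $(\ell_k)$ at horizon $n$, and $\phi_k$ the last marginal of $\phi_{0:k}$. Under $\phi_{0:n}$ the path is a Markov chain. Its forward and backward kernels satisfy
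$$
\frac{\ell_k(x,x')\beta_{k+1}(x')\mu_{k+1}(dx')}{\beta_k(x)}\ge\sigma\,\frac{\beta_{k+1}(x')\mu_{k+1}(dx')}{\mu_{k+1}\beta_{k+1}},\qquad
\frac{\phi_k(dx)\ell_k(x,x')}{\phi_k\ell_k(\cdot,x')}\ge\sigma\,\phi_k(dx).
$$
Each therefore contracts oscillations by the factor $1-\sigma$. Summing geometric series gives
$$
\operatorname{osc}\mathbb E\Big[\sum_{j\ge k}\tilde h_j\,\Big|\,X_k=\cdot\Big]\le\frac2\sigma,\qquad
\operatorname{osc}\mathbb E\Big[\sum_{j<k}\tilde h_j\,\Big|\,X_k=\cdot\Big]\le\frac2\sigma.\tag{A.1}
$$

(i) It suffices to change one density $\ell_k$ at a time. The function $\mathbb E[h_n\mid X_k=x,X_{k+1}=x']$ does not depend on $\ell_k$. By (A.1), its oscillation is at most $2+4/\sigma\le6/\sigma$.

The law of $(X_k,X_{k+1})$ is proportional to $\phi_k(dx)\ell_k(x,x')\beta_{k+1}(x')\mu_{k+1}(dx')$, and $\beta_{k+1}$ can be scaled to take values in $[\sigma,1]$. This measure has mass at least $\sigma^2$, and replacing $\ell_k$ by $\ell_k'$ changes it by at most $\varepsilon_k$ in $L^1$. So the probability of any event for the pair changes by at most $\min(1,\varepsilon_k/\sigma^2)$.

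(ii) By (A.1), each of the $n+1$ increments of the martingale $\mathbb E[h_n\mid X_{0:k}]$ has conditional range at most $2+2/\sigma\le4/\sigma$. Apply Hoeffding's lemma to each increment. ∎

*Proof of Lemma 3.1.* Write $\ell=\ell_k^\varepsilon(x,x')\ge\sigma$. One call has variance at most $\ell$. By Chebyshev's inequality, the probability $q$ that a batch is good is at least $3/4$.

Let $S_t$ be the number of good batches minus the number of bad ones among the first $t$. Then
$$
\mathbb P(T>t)\le\mathbb P(S_t\le1)\le\mathbb E\,3^{(1-S_t)/2}\le\sqrt3(\sqrt3/2)^t .
$$

At time $T$ there are $T/2+1$ good and $T/2-1$ bad batches. Hence $W$ is a convex combination of the average of the good batches and the average of the bad ones. The good average has coefficient
$$
w_T=\frac{T+2}{4(T-1)}\in\Big(\frac14,1\Big].
$$
This gives $\sigma/8\le W\le1$.

All good/bad sequences with $T=t$ are equally likely. By the ballot theorem there are $\frac2t\binom t{t/2+1}$ of them, and $\frac1{t-1}\binom{t-1}{t/2}$ of these start with a good batch. The ratio of the two counts is $w_t$. Therefore $\mathbb Ew_T=q$.

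Given the good/bad sequence, the good batches have a common mean $y_+$ and the bad ones a common mean $y_-$. So $\mathbb EW=qy_++(1-q)y_-=\mathbb EY_1=\ell$. ∎

*Proof of Lemma 3.2.* Fix a time covered by the grid, and a path through the added vertex of that time. Replacing that vertex by any of the $M$ grid vertices multiplies the weight of the path by at least $s^2$. All paths obtained in this way are distinct. So the added vertex is used with probability at most $1/(Ms^2)$. The event $\Omega$ that only grid vertices are used up to time $(k+m)\wedge n$ therefore has probability at least $1-m/(Ms^2)$.

If $n\le k+m$, the law of the first vertex given $\Omega$ is $P^\circ$, and the claim follows from (3.1).

Otherwise, conditioning on $\Omega$ gives the path law of the grid reweighted by $v(J)$. Here $J$ is the last grid vertex, and $v(J)\in[s,1]$ is the weight of its edge to the final vertex. The first vertex $I$ then has law
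$$
P^\circ(i)\,\frac{\mathbb E^\circ[v(J)\mid I=i]}{\mathbb E^\circ v(J)},
$$
where $\mathbb E^\circ$ refers to the path law of the grid. As in the proof of Lemma 2.1, each of the $m-1$ forward kernels of the grid contracts oscillations by $1-s$. The numerator thus has oscillation at most $(1-s)^m$ in $i$, and the fraction is at least $1-(1-s)^m/s$. Now use (3.1). ∎

## Appendix B. Proof of Theorem 4.1

Fix $n$ and write $\beta_k=\beta_{k,n}$. Let $Q_t(x,x',dw)$ be the law of the weight (3.2), so that $\int w\,Q_t(x,x',dw)=\ell_t^\varepsilon(x,x')$.

We may imagine that every ladder layer has infinitely many particles, with all edges, uniform variables and probes present. We may also imagine that every probe has a ladder, which is used only if the probe is extended. The evaluation never looks at the added objects.

We prove two statements by backward induction on $k\le n$.

**(P$_k$)** There is a constant $c_k>0$ such that a probe attached to a particle of time $k$ with state $x$ has expected value $c_k\beta_k(x)$.

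**(L$_k$)** For a ladder on $[\![k,b]\!]$ and $b'=b\wedge n$, the states and weights along the selected path have law proportional to
$$
\mu_k(dx_k)\prod_{t=k}^{b'-1}\big\{\mu_{t+1}(dx_{t+1})\,w_t\,Q_t(x_t,x_{t+1},dw_t)\big\}\;\beta_{b'}(x_{b'}).\tag{B.1}
$$

Statement (P$_n$) is trivial.

*(P$_k$), …, (P$_n$) imply (L$_k$).* Let $t>k$. Condition on the layers before $t$ and on their probes. These determine $I_{t-1}=i$ and the state $x$ of that particle.

Trial $j$ in (3.3) consists of a state, a weight $W_t(i,j)$, a probe value $B_t(j)$ and a uniform variable. The trials are independent and identically distributed. Given the state, the weight and the probe value are independent. By (P$_t$), the state and weight of the first accepted trial have law
$$
\frac{\mu_t(dx')\,w\,Q_{t-1}(x,x',dw)\,\beta_t(x')}{\beta_{t-1}(x)}.
$$
In the first layer the weights equal $1$, so the selected state has law proportional to $\beta_k\mu_k$. The product of these laws telescopes to (B.1).

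*(L$_{k+1}$) implies (P$_k$).* Form the enlarged graph of the probe, whether or not the probe is extended, and mark the added path. At each time covered by the grid, give the marked vertex a uniformly random position among the $M+1$ vertices.

The selection in the ladder does not use the grid or the edges leading to it. By (L$_{k+1}$), the joint law of the states, the weights and the marked path is therefore proportional to the product of three factors:

- the law under which all states, and then all weights, are drawn independently;
- the product of the weights along the marked path;
- the terminal factor $\beta_{b'}(x_{b'})$.

The last factor does not depend on which path is marked. Indeed, either $b'=k+m+1$ and the last layer has a single vertex, or $b'=n$ and the factor is $1$.

Given the weighted graph, the marked path thus follows the path law. A vertex drawn from $P$ therefore has the same state distribution as the first marked vertex. By (B.1), this distribution is $\beta_{k+1}\mu_{k+1}/(\mu_{k+1}\beta_{k+1})$.

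Extension is independent of the enlarged graph. Averaged over extension, (3.4) is a draw from $P$. This draw uses neither the state $x$ of $\xi$ nor the weights of the edges from $\xi$ into the probe. The expected value of the probe is consequently
$$
\frac{\int\ell^\varepsilon_k(x,x')\beta_{k+1}(x')\mu_{k+1}(dx')}{\mu_{k+1}\beta_{k+1}}=\frac{\beta_k(x)}{\mu_{k+1}\beta_{k+1}}.
$$
This proves (P$_k$).

Finally, apply (L$_0$) to the main ladder and integrate out the weights. ∎

## Appendix C. Proof of Theorem 4.2

The *size* of a graph is its number of particles and edges. For a ladder, let $D_t=\sum_{i\le K_{t-1}}G_t(i)$ be the number of ladder edges into layer $t$. Note that $K_t\le D_t$. All constants in this appendix depend only on $\sigma$.

**Lemma C.1.** *There is $\lambda_0>0$ such that, for any $r\ge1$ consecutive layers of a ladder and $0\le\lambda\le\lambda_0$,*
$$
\mathbb E\exp\Big(\lambda\sum_tD_t\Big)\le e^{A\lambda r}.
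$$

*Proof.* Let $G$ be geometric with mean $s^{-2}$. By the choice of $g$,
$$
\mathbb E(G-g)_+=s^{-2}(1-s^2)^g\le1/8 .
$$
Put $\theta=8\lambda/s^2$. The function $\lambda\mapsto\log\mathbb E\exp\{\lambda G+\theta(G-g)_+\}$ is finite near $0$, and its derivative at $0$ is at most $2/s^2$. It is therefore at most $\theta/2$ on some interval $[0,\lambda_0]$.

Since $K_t\le g+\sum_i(G_t(i)-g)_+$, it follows that
$$
\mathbb E[e^{\lambda D_t+\theta K_t}\mid\text{earlier layers}]\le e^{\theta g+\theta K_{t-1}/2}.\tag{C.1}
$$
Jensen's inequality and induction from the root give $\mathbb Ee^{\theta K_t}\le e^{2\theta g}$ for all $t$. Applying (C.1) successively to the $r$ layers, from the last to the first, bounds the expectation in the lemma by $e^{\theta g(r+2)}\le e^{3\theta gr}=e^{A\lambda r}$. ∎

**Lemma C.2.** *There are $\alpha\ge2$ and $\lambda>0$, with $2\alpha\lambda\le\lambda_0$, such that the size $S$ of a probe, including all nested probes, satisfies $\mathbb Ee^{\lambda S}\le e^{\alpha\lambda}$.*

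*Proof.* Let $S_0$ be the size of a probe that is not extended. Put $\alpha=2S_0+2M+3$, and choose $\lambda>0$ with
$$
2\alpha\lambda\le\min\{\lambda_0,\,1/(A(m+1))\}.
$$
Let $S^{(d)}$ count only the first $d$ generations of probes, with $S^{(0)}=0$. Suppose that $\mathbb Ee^{\lambda S^{(d)}}\le e^{\alpha\lambda}$.

An extension adds the ladder edges. For each ladder particle it also adds the particle itself, at most $2M+1$ further edges, and an independent probe. Conditionally on the layers of the ladder, the exponential moment of this addition is at most
$$
\exp\Big\{\lambda(\alpha+2M+3)\sum_tD_t\Big\}\le\exp\Big\{2\alpha\lambda\sum_tD_t\Big\}.
$$
By Lemma C.1, the bound $e^y-1\le2y$ on $[0,1]$, and the choice of $\delta$,
$$
\mathbb Ee^{\lambda S^{(d+1)}}\le e^{\lambda S_0}\big(1-\delta+\delta e^{2\alpha\lambda A(m+1)}\big)\le e^{\lambda(S_0+\alpha/2)}\le e^{\alpha\lambda}.
$$
Monotone convergence completes the proof. ∎

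*Proof of Theorem 4.2.* Let $\Lambda_t$ be the size of layer $t$ of the main ladder, with its incoming edges and its probes. Put $A'=2\alpha A$. By the two lemmas, for any $r$ consecutive layers,
$$
\mathbb E\exp\Big(\lambda\sum_t\Lambda_t\Big)\le e^{A'\lambda r}.\tag{C.2}
$$
The graph stored during step $n$ has size $\Sigma_n=\sum_{t=\tau_{n-1}}^n\Lambda_t$.

The times of the particles in a probe form an interval. Hence $\tau_{n-1}=n-j$ with $j\ge1$ implies $\Lambda_{n-j}\ge j$. Splitting according to whether $n-\tau_{n-1}\ge r$, and using (C.2), we get
$$
\mathbb P(\Sigma_n>t)\le\sum_{j\ge r}e^{\lambda(A'-j)}+e^{\lambda(A'r-t)}.
$$
The choice $r=\lceil t/(2A')\rceil$ shows that $\Sigma_n$ has exponential tails, uniformly in $n$.

Let $\Xi_n$ be the number of calls in step $n$. Given the graph and the states, $\Xi_n$ is a sum of at most $\Sigma_n$ independent variables. By Lemma 3.1 these have uniformly exponential tails. So $\mathbb Ee^{u\Xi_n}\le\mathbb Ee^{Cu\Sigma_n}$ for all small $u>0$, and $\Xi_n$ also has exponential tails. Finally, $\Gamma_n\le C(\Sigma_n+\Xi_n)$. ∎

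## Appendix D. Proof of Theorem 4.4

Write $\vartheta_n=\phi^\varepsilon_{0:n}h_n$. We first impose the budget for a known $\sigma$.

**Lemma D.1.** *For every $\sigma$ and $N$ there is an online algorithm with output in $[-n,n]$ that, on every model, makes at most $N$ calls and uses $O(N)$ operations and cells per step, with absolute constants. If (H1)–(H2) hold with this $\sigma$, then for all $n\ge1$,*
$$
|H_n-\vartheta_n|\le Cne^{-cN}+Z_n,\qquad Z_n\ge0,\qquad\|Z_n\|_4\le C\sqrt{n/N},
$$
*where $c,C>0$ depend only on $\sigma$.*

*Proof.* By Theorem 4.2 there is $\gamma\in(0,1]$, depending only on $\sigma$, with $\mathbb Ee^{\gamma\Gamma_n}\le e$ for all $n$. Put $R=\lfloor\gamma N/2\rfloor$ and $p=\lceil e^{\gamma N/16}\rceil$. If $R=0$, output $0$. The claim then holds because $N<2/\gamma$.

Otherwise, divide time into epochs of $p$ consecutive steps. In each epoch, run $R$ independent copies of Algorithm 1 on the model restricted to that epoch, started from the reference measure. If their combined cost and memory in a step is about to exceed $N$, abandon the epoch. An epoch contributes the average of the latest outputs of its copies, or $0$ if it has been abandoned. Let $H_n$ be the sum of the contributions so far.

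Let $H_n^\circ$ be the output that would be obtained if no epoch were abandoned. Consider the model in which, at each of the $\lfloor n/p\rfloor$ epoch boundaries, $\ell_k^\varepsilon$ is replaced by $1$ and $\tilde h_k$ by $0$. By Theorem 4.1, $H_n^\circ$ is the average of the functional over $R$ independent exact draws from this model. Since $R\ge\gamma N/4$, Lemma 2.1 gives
$$
|\mathbb EH_n^\circ-\vartheta_n|\le\frac{7n}{\sigma p},\qquad\|H_n^\circ-\mathbb EH_n^\circ\|_4\le C\sqrt{n/N}.
$$

A step exceeds the budget with probability at most $e^{R-\gamma N}\le e^{-\gamma N/2}$. So the indicators $J_i$ that epoch $i$ has been abandoned by time $n$ are independent, with means at most $q=pe^{-\gamma N/2}$. Moreover,
$$
|H_n-H_n^\circ|\le\sum_ir_iJ_i,
$$
where $r_i\le p$ counts the additive terms of epoch $i$ up to time $n$, and $\sum_ir_i\le n$.

The last sum has mean at most $nq\le2ne^{-7\gamma N/16}$. Its fourth central moment is at most
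$$
3(npq)^2+np^3q\le48n^2e^{-3\gamma N/4}+16ne^{-\gamma N/4}\le Cn^2/N^2 .
$$
Take for $Z_n$ the sum of the absolute values of the two centred variables. ∎

*Proof of Theorem 4.4.* Let $J=\lfloor\log_2N\rfloor$. If $J=0$, output $0$. Otherwise, for each $j\in[\![1,J]\!]$, run the algorithm of Lemma D.1 with mixing constant $2^{-j}$ and budget $N_j=\lfloor2^{-j}N\rfloor$. These budgets sum to at most $N$.

Fix $n$. Let $H^j$ be the output of run $j$, and let $c_j,C_j$ be its constants. Put
$$
v=\sqrt{n/N},\qquad z_j=C_j\sqrt{n/N_j},\qquad t_j=C_jne^{-c_jN_j}+2^jz_j^2/v .
$$
Set $\hat H^J=H^J$. For $j=J-1,\dots,1$, let $\hat H^j$ be the projection of $H^j$ onto the interval $[\hat H^{j+1}-t_{j+1},\hat H^{j+1}+t_{j+1}]$. Output $H_n=\hat H^1$, which lies in $[-n,n]$.

Let $j_*=\lceil\log_2(1/\sigma)\rceil$. If $j_*>J$, then $N<2/\sigma$, and the trivial bound $2n$ on the error suffices. Assume now that $j_*\le J$, and write $e_j=|\hat H^j-\vartheta_n|$.

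Projection is $1$-Lipschitz, and it moves $\vartheta_n$ by its distance to the interval. Therefore, for $j<J$,
$$
e_j\le|H^j-\vartheta_n|+(e_{j+1}-t_{j+1})_+,\qquad e_j\le e_{j+1}+t_{j+1}.
$$
Iterating the first inequality for $j\ge j_*$ and the second for $j<j_*$ gives
$$
e_1\le2\sum_{j\le j_*}t_j+\sum_{j=j_*}^J\big(|H^j-\vartheta_n|-t_j\big)_+ .
$$

Lemma D.1 applies to every run with $j\ge j_*$. Since $(z-a)_+\le z^2/(4a)$ for $a>0$, term $j$ of the last sum has $L^2$ norm at most $2^{-j-2}v$.

Since $N_j\ge2^{-j-1}N$, the first sum is at most $C(v+ne^{-cN})$, with constants depending only on $j_*$. Finally, $|\vartheta_n-\phi_{0:n}h_n|\le6n\varepsilon/\sigma^3$ by Lemma 2.1(i). ∎

## Appendix E. Proofs of Theorems 4.5 and 4.7

*Proof of Theorem 4.5.* We use the models (5.1). Note that $f'\ge1/8$ on $[0,1]$. We may assume that the worst-case error is finite.

*The term $n/N$.* Compare the model with all $u_k=1/2$ and the model with all $u_k=1/2+\eta$, where $\eta=1/(4\sqrt{nN})$. Their targets differ by $\Delta\ge n\eta/8$.

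One call contributes at most $-\frac12\log(1-4\eta^2)\le4\eta^2$ to the Kullback–Leibler divergence between the two runs. By the chain rule, the total is at most $4\eta^2nN=1/4$. This uses only the expected number of calls. By Pinsker's inequality, the two laws of $H_n$ have overlap at least $1/2$. The sum of the two mean squared errors is at least $\Delta^2/2$ times the overlap. So one of them is at least $\Delta^2/8\ge2^{-13}n/N$.

*The term $n^2\varepsilon^2$.* Use the estimator with $u_k=1/2$, and let the true densities have either $u_k=1/2$ for all $k$ or $u_k=1/2+2\varepsilon$ for all $k$. Both choices belong to $\mathcal M(\sigma,\varepsilon)$ and give the same law of $H_n$. The targets differ by at least $n\varepsilon/4$. So one of the errors is at least $n^2\varepsilon^2/64$.

*The term $n^22^{-10N}$.* We may draw $N$ Bernoulli variables for each density in advance. Then $\mathbb EH_n$ is a polynomial of degree at most $N$ in each $u_k$.

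Put $r=N+1$. Let $\nu_0$ and $\nu_1$ give mass $2^{1-r}\binom rj$ to the point $j/r$, for even and for odd $j\in[\![0,r]\!]$ respectively. These are probability measures, and they agree on polynomials of degree at most $N$. Apply the identity
$$
\sum_{j=0}^r\binom rj\frac{(-1)^j}{z+j}=\frac{r!}{z(z+1)\cdots(z+r)}
$$
with $z=3r$. Since $f(u)=1-2/(3+u)$, we obtain
$$
|\nu_0f-\nu_1f|=\frac{2^{2-r}}{3\binom{4r}r}\ge2^{-5r}.
$$
The averages of $\mathbb EH_n$ under $\nu_0^{\otimes n}$ and $\nu_1^{\otimes n}$ are equal, while the averages of the target (5.2) differ by at least $n2^{-5r}$. Hence some model of the form (5.1) has
$$
|\mathbb EH_n-\phi_{0:n}h_n|\ge n\,2^{-5N-6}.\tag{E.1}
$$

The largest of the three lower bounds is at least their average, which proves the theorem. ∎

*Proof of Theorem 4.7.* (i) Use (5.1) with $n=1$, so that $H_1\in\{0,1\}$. Stop the algorithm and output $0$ if it attempts more than $N$ calls. The bias of the stopped algorithm is at most the probability of stopping. Now apply (E.1).

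(ii) and (iii). Let $\mathsf X_0=\{0,1\}$ with $\mu_0$ uniform, let $\mathsf X_1$ be countable, and let the later spaces be single points. All estimators are noiseless. Take $\tilde h_0(x,x')=x$ and $\tilde h_1=0$.

Fix $j\in\mathsf X_1$ with $a=\mu_1(\{j\})\ge\sigma$. Let $\ell_1$ equal $1$ at $j$ and $\sigma$ elsewhere. Consider two choices of $\ell_0$. The first is $\ell_0\equiv1$. The second differs only in that $\ell_0(1,j)=1/2$.

Under the first choice, $\phi_{0:2}(X_0=1)=1/2$. Under the second, with $b=\sigma(1-a)\le a$,
$$
\phi_{0:2}(X_0=1)=\frac{a/2+b}{3a/2+2b}\le\frac37 .
$$
Run an exact online algorithm on both models with the same internal randomness. The outputs $H_2$ coincide unless the pair $(1,j)$ is queried in step 1. Let $E_j$ be the event that this pair is queried when $\ell_0\equiv1$. Then $\mathbb P(E_j)\ge1/2-3/7=1/14$.

Step 1 cannot depend on $\ell_1$, so the events $E_j$ all refer to one and the same run.

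For (ii), take $\mu_1$ uniform on $\lfloor1/\sigma\rfloor$ points and sum over $j$.

For (iii), take $\mu_1(\{j\})=2^{-j}$ for $j\ge1$, and use $\sigma=2^{-j}$ for the point $j$. Then $\mathbb P(E_j)\ge1/14$ for every $j$, so $\mathbb P(\limsup_jE_j)\ge1/14$. With positive probability, step 1 makes infinitely many calls, which is a contradiction. ∎
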